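# The Statistical and Computational Trade-off in Random Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Vannella, Proutiere and Jeong approximate the regret lower bound of Multi-Agent Multi-Armed Bandits (MAMABs) by keeping only the $m$ smallest gaps and by restricting exploration to a mean-field family. We ask what these approximations cost on a typical instance with many agents. For $N$ agents with i.i.d. group means, the answer is the same on every sparse factor graph. The optimal regret constant is of order $N\log N$. Keeping $m$ gaps gives order $N\log N+N^4/\log^4(m+1)$, simultaneously for all $m$, and the mean-field restriction replaces the first term by $N^3$. For bounded degree and treewidth we also find the leading coefficient of the optimal constant. A key step is a sharp extension of the isolation lemma, which bounds the expected number of near-optimal solutions of any binary optimization problem with random weights.

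## 1 Introduction

In a MAMAB, $N$ agents each choose one of $K$ actions, and the reward is a sum of terms involving a few agents each. Vannella, Proutiere and Jeong [1] show that the regret of a uniformly good algorithm is asymptotically at least $C^\star_\theta\log T$, where $C^\star_\theta$ is the value of a convex program of exponential size. They propose smaller programs, and their algorithm ESM is designed to attain the values of these. A parameter $m$, the number of gaps computed exactly, trades regret against computation.

The shape of this trade-off is not known. It is drawn as an idealized curve in [1, Fig. 2] and measured on random instances with five agents. There, taking $m$ equal to the number of group actions works well, the mean-field approximation loses a small factor, and the locally tree-like relaxation is nearly exact on rings. We determine the curve for the same random model as $N$ grows. Only the third observation survives.

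**Contributions.**

*1) The trade-off curve.* We give matching upper and lower bounds for every $m$ and every sparse factor graph (Theorem 5.2). Any polynomial $m$ loses a factor $\Omega(N^3/\log^5N)$. The loss is bounded if and only if $\log m=\Omega(N^{3/4}/\log^{1/4}N)$.

*2) The typical lower bound.* For bounded degree and treewidth, $C^\star_\theta$ is asymptotic to a sum of inverse gaps and satisfies a law of large numbers (Theorem 4.2). For example, $C^\star_\theta\sim\frac59N\log N$ on a line of binary agents with Gumbel means.

*3) Counting near-optimal actions.* We prove an upper bound on the expected number of near-optimal solutions that holds for every subset of the hypercube and is attained by the full hypercube (Theorem 5.1). This is why the curve does not depend on the graph.

## 2 Related Work

The model is that of [2]; see [3] for worst-case regret bounds. Its lower bound is a case of the Graves–Lai bound [4] for combinatorial semi-bandits [5]. Cuvelier et al. [6] solve that program in polynomial time for certain action sets. Our question concerns its value and the values of its approximations.

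On our instances, the explicit bound of [1, Lemma 5.3] gives $O(N^4)$. The best general gap-dependent bounds that we know [7, 8] multiply a sum of inverse gaps by the squared logarithm of the number of groups, and give no better than $N\log^3N$. We know of no earlier lower bound on large random instances, either for $C^\star_\theta$ or for its approximations. Our leading coefficient is a density of gaps at zero, a quantity that also appears in Lai's analysis of Bayes regret for ordinary bandits [9]. Lemma 4.1 uses the logarithmic program of Eisenberg and Gale [10]; see [11] for log-barrier exploration in semi-bandits.

The isolation lemma [12] and its continuous version [13] control the smallest gap of a random binary optimization problem. Röglin and Teng [14] treat a fixed number of near-optimal solutions. Building on [15], Borst et al. [16] obtain a bound of the form $e^{O(\sqrt{ns})}$ on the number of points in random knapsacks of capacity $s$, which corresponds to the full hypercube. Theorem 5.1 gives this rate for every feasible set.

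## 3 Problem Setting

**Model.** The global actions are $\mathcal A=[K]^N$, with $K\ge2$. There are $\rho$ groups $\mathcal S_e\subseteq[N]$. A *group action* is a pair $j=(e,b)$ with $b\in[K]^{\mathcal S_e}$, and it has mean $\theta_j$. There are $\tilde A$ group actions. We identify $a\in\mathcal A$ with the set $\{(e,a_e):e\in[\rho]\}$, so that $\theta(a)=\sum_{j\in a}\theta_j$.

Let $a^\star$ be the best action and $\Delta(a)=\theta(a^\star)-\theta(a)$. Let $\Delta_1\le\dots\le\Delta_{K^N-1}=\Delta_{\max}$ be the gaps of the other actions.

**Lower bound problem and approximations.** For an allocation $v\in\mathbb R^{\mathcal A}_{\ge0}$, let
$$\tilde v_j=\sum_{a\ni j}v_a,\qquad V_v(a)=\sum_{j\in a\setminus a^\star}\frac1{\tilde v_j},\qquad \mathrm{cost}(v)=\sum_av_a\Delta(a).$$
The weight $v_{a^\star}$ affects neither $V_v$ nor the cost. The constraint reduction of [1, Lemma 5.4] is
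$$C_\theta(m)=\min_{v\ge0}\ \mathrm{cost}(v)\quad\text{s.t.}\quad V_v(a)\le\min\{\Delta(a),\Delta_m\}^2\quad\forall a\ne a^\star. \tag{1}$$
The exact constant is $C^\star_\theta=C_\theta(K^N-1)$. There are three variable reductions in [1].

- $C^{\rm MF}_\theta(m)$ restricts (1) to $v_a=\sum_iw_{i,a_i}$ with $w\ge0$.
- $C^{\times}_\theta$ restricts the exact program to $v_a=\prod_iw_{i,a_i}$ with $w\ge0$.
- $C^{\rm L}_\theta$ minimizes $\sum_{e,b}\tilde v_{e,b}(\theta_{e,a^\star_e}-\theta_{e,b})$ under the exact constraints, over the *local cone*. This cone consists of all $\tilde v\ge0$ such that groups sharing an agent give it the same marginal.

On a tree factor graph, every point of the local cone comes from an allocation [17, Prop. 4.1]. The quantity $C^{\rm L}_\theta(m)$ of [1] is then $C_\theta(m)$.

**Random instances.** We fix $K$, constants $d,D$ and a density $f$, and assume throughout:

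1. *Sparsity.* Every agent is in some group, $1\le|\mathcal S_e|\le d$, and $\rho\le DN$. Thus $\tilde A=\Theta(N)$.
2. *Random means.* The $\theta_j$ are i.i.d. and integrable, with density $f\le\phi$. The density is bounded away from zero on some interval.

This covers the lines, rings and stars with uniform means used in [1]. Almost surely, all the $\theta(a)$ are distinct. Shifting the means changes nothing, and scaling them rescales all the constants equally. In the proofs we therefore take $f\ge f_0>0$ on $[0,1]$.

The symbols $O_P,\Omega_P,\Theta_P,o_P$ denote orders in probability as $N\to\infty$, along any sequence of such graphs.

## 4 Regret Lower Bound

Define the *group gaps* and the sum of their inverses by
$$\delta_j=\min_{a\ni j}\Delta(a),\qquad H_\theta=\sum_{j\notin a^\star}\frac1{\delta_j}.$$

**Lemma 4.1.** *For any $\theta$ with a unique best action, the function*
$$v\mapsto\mathrm{cost}(v)-\sum_{j\notin a^\star}\delta_j^{-1}\log\tilde v_j \tag{2}$$
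*has a minimizer over $v\ge0$. This minimizer is feasible for the exact program and has cost $H_\theta$. Hence $C^\star_\theta\le H_\theta$.*

The proof is in App. A.1. To describe the typical value, let
$$\tau_j=\max_{a\not\ni j}\theta(a)-\max_{a\ni j}\big(\theta(a)-\theta_j\big),\qquad \kappa_N=\sum_j\mathbb E f(\tau_j).$$
The threshold $\tau_j$ does not involve $\theta_j$, and $\delta_j=(\tau_j-\theta_j)_+$. So $\kappa_N$ is the total density of group gaps just above zero.

**Theorem 4.2.**

1. *Both $C^\star_\theta$ and $H_\theta$ are $\Theta_P(N\log N)$.*
2. *Suppose that each agent is in at most $D$ groups, and that the graph joining agents with a common group has treewidth at most $D$. Then $\kappa_N=\Theta(N)$ and*
$$C^\star_\theta=(1+o_P(1))\,H_\theta=(1+o_P(1))\,\kappa_N\log N.$$

The two parts are proved in App. B.2 and App. C. The program (2) has none of the exponentially many constraints of (1). Its solution is nevertheless typically optimal up to a constant factor on every sparse graph, and up to $1+o(1)$ under the assumptions of part 2.

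**Example 1.** On the line with $K=2$ and standard Gumbel means, $\kappa_N=\frac59N+O(1)$ (App. C.4).

## 5 Lower Bound Approximations

### 5.1 Near-optimal actions

The value of (1) depends on how fast $\Delta_m$ grows with $m$. The next result bounds this growth from below without using any structure.

**Theorem 5.1.** *Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, and let $\theta_1,\dots,\theta_n$ be independent with densities at most $\phi$. For $s>0$, let $\mathcal X_s$ be the set of $x\in\mathcal X$ with $\langle\theta,x\rangle\ge\max_{y\in\mathcal X}\langle\theta,y\rangle-s$. Then*
$$\mathbb E|\mathcal X_s|\le\sum_{k=0}^n\binom nk\frac{(2\phi s)^k}{k!}\le e^{\sqrt{8\phi ns}}.$$
*The first inequality is an equality when $\mathcal X=\{0,1\}^n$, the weights are uniform on $[-\frac1{2\phi},\frac1{2\phi}]$, and $s\le\frac1{2\phi}$.*

The proof, in App. B.1, counts the sets of coordinates shattered by $\mathcal X_s$.

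### 5.2 Constraint reduction and mean-field reduction

**Theorem 5.2.** *Let $\varepsilon>0$. For all large $N$, with probability at least $1-\varepsilon$, the following hold simultaneously for all $m\in[K^N-1]$:*
$$\Delta_m\asymp\frac{\log^2(m+1)}N,$$
$$C_\theta(m)\asymp N\log N+\frac{N^4}{\log^4(m+1)},\qquad C^{\rm MF}_\theta(m)\asymp N^3+\frac{N^4}{\log^4(m+1)}.$$
*The implied constants depend only on $\varepsilon,K,d,D,f$.*

The proof is in App. B.2. The mechanism is that the $k$ most nearly indifferent agents already generate $2^k$ actions with gap $O(k^2/N)$, so listing more actions raises $\Delta_m$ very slowly. Meanwhile, (1) demands precision $\Delta_m$ even for actions that differ from $a^\star$ in $\Theta(N)$ groups. This costs $N^2/\Delta_m^2$.

The theorem gives the following orders of magnitude.

| Approximation | Regret constant | Ratio to $C^\star_\theta$ |
|---|---|---|
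| $m=1$ | $N^4$ | $N^3/\log N$ |
| $m=\tilde A$, as suggested in [1] | $N^4/\log^4N$ | $N^3/\log^5N$ |
| Mean field, all gaps | $N^3$ | $N^2/\log N$ |
| $C_\theta(m)$ with $\log m\ge N^{3/4}/\log^{1/4}N$ | $N\log N$ | $1$ |

### 5.3 Locally tree-like and product reductions

**Proposition 5.3.** *Suppose that every group has two agents and every agent is in at most $D$ groups.*

1. *On the ring, $C^{\rm L}_\theta=(1+o_P(1))\,C^\star_\theta$.*
2. *If the number of cycles of some fixed length tends to infinity, then $\mathbb P(C^{\rm L}_\theta=-\infty)\to1$.*
3. *On every such graph, $C^\times_\theta=\Omega_P(N^2)$.*

The proof is in App. D. Part 1 confirms, for large rings, the observation of [1, Fig. 12], and part 2 shows that it already fails on ladders. The product form is set aside in [1] because it is not convex. Part 3 shows that solving it exactly would still lose a polynomial factor.

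## 6 Conclusions

We determined, up to constant factors, the trade-off curve of [1] on random sparse instances. Its large losses come from the particular reductions, since the program (2) avoids them. All our results concern the coefficient of $\log T$, so the horizon tends to infinity before $N$ does. We have not determined the leading coefficient of $C^\star_\theta$ on grids or expanders, nor the exact order of $C^\times_\theta$.

# Appendix

## A Technical lemmas

### A.1 Proof of Lemma 4.1

Fix $v_{a^\star}=0$. The function (2) is lower semicontinuous, finite somewhere, and at least $\Delta_1\|v\|_1-H_\theta\log\|v\|_1$. It therefore has a minimizer $v$, and $\tilde v_j>0$ for all $j\notin a^\star$. The first-order conditions are
$$\sum_{j\in a\setminus a^\star}\frac1{\delta_j\tilde v_j}\le\Delta(a)\qquad\forall a\ne a^\star,$$
with equality when $v_a>0$. Since $\delta_j\le\Delta(a)$ for $j\in a$, they imply $V_v(a)\le\Delta(a)^2$. Multiplying them by $v_a$ and summing gives $\mathrm{cost}(v)=H_\theta$. ∎

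### A.2 Group gaps

Given the other means, $\delta_j$ has density $f(\tau_j-x)\le\phi$ on $(0,\infty)$. For $0<x\le1$, the following therefore hold even conditionally on the other means:
$$\mathbb P(0<\delta_j<x)\le\phi x,\qquad \mathbb E[\delta_j^{-1};\delta_j\ge x]\le1+\phi\log\tfrac1x,\qquad \mathbb E[\delta_j^{-2};\delta_j\ge x]\le\frac\phi x. \tag{3}$$
Let $H^{(2)}_\theta=\sum_{j\notin a^\star}\delta_j^{-2}$. Take $x$ to be a small multiple of $1/N$, and apply a union bound and Markov's inequality. Together with $\Delta_{\max}\le\sum_j|\theta_j|$, this gives
$$H_\theta=O_P(N\log N),\qquad H_\theta^{(2)}=O_P(N^2),\qquad\Delta_{\max}=O_P(N). \tag{4}$$

**Lemma A.1.** *For $j\ne j'$, we have $\mathbb E[\delta_j^{-1};\,0<\delta_{j'}<\delta_j]\le2\phi$.*

*Proof.* Suppose that $0<\delta_{j'}<\delta_j\le x$. Then $a^\star$ contains neither $j$ nor $j'$, and the best action containing $j'$ does not contain $j$. Hence
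$$\delta_{j'}=\max_{a:\,j,j'\notin a}\theta(a)-\max_{a:\,j'\in a,\ j\notin a}\theta(a).$$
This confines $\theta_{j'}$ to an interval of length $x$ that depends on neither $\theta_j$ nor $\theta_{j'}$. Also $\theta_j\in[\tau_j-x,\tau_j)$. The event thus has probability at most $\phi^2x^2$, and the expectation is at most $\int_0^\infty\min\{1,\phi^2/t^2\}\,dt=2\phi$. ∎

### A.3 Nearly indifferent agents

**Lemma A.2.** *For every $\varepsilon>0$ there is a constant $\beta$ such that, for large $N$, the following holds with probability at least $1-\varepsilon$. There are $M\ge N/\beta$ agents $i_1,\dots,i_M$, no two in a common group and all playing $1$ in $a^\star$. There are also numbers $0<g_k\le\beta k/N$, at least $M/3$ of which exceed $1/\beta$, such that*
$$\Delta(a)\ge\sum_{k=1}^Mg_k\mathbb 1\{a_{i_k}\ne1\}\quad\forall a\in\mathcal A,\qquad\Delta(a^S)=\sum_{k\in S}g_k\quad\forall S\subseteq[M]. \tag{5}$$
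*Here $a^S$ is obtained from $a^\star$ by switching the agents $i_k$, $k\in S$, to action $2$.*

*Proof.* At least half of the agents are in at most $k_0=\lceil2dD\rceil$ groups. Among them, choose greedily a set $I$ of at least $N/(2k_0d)$ agents, no two in a common group. For $i\in I$, let $E_i$ be the set of groups containing $i$. Write $a^{i\to b}$ for $a$ with agent $i$ switched to $b$, and define
$$\gamma_i=\min_{a\in\mathcal A,\ b\ne1}\big(\theta(a^{i\to1})-\theta(a^{i\to b})\big).$$
This depends only on the means of the groups in $E_i$.

**Conditioning.** Let $Y_i$ consist of the means $\theta_{e,b}$ with $e\in E_i$ and $b_i\ne1$. Let $X$ consist of the means that are in no $Y_i$. Put $i$ in $I_0$ if $\gamma_i>0$ and all means $\theta_{e,b}$ with $e\in E_i$ and $b_i=1$ lie in $[\frac12,\frac34]$. These events are independent. Each has probability at least $(f_0/4)^{k_0K^d}$, as is seen by placing $Y_i$ in $[0,\frac14]$.

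Condition on $X$, on $I_0$, and on $Y_i$ for $i\notin I_0$. This determines $a^\star$, because all agents in $I_0$ play $1$ in $a^\star$ and the values of all such actions are now known. The remaining $Y_i$ are independent, each with its original law conditioned on $\gamma_i>0$.

**Small margins.** Fix $i\in I_0$, and let $a'=(a^\star)^{i\to2}$. For $e\in E_i$ let $z_e=\theta_{e,a^\star_e}-\theta_{e,a'_e}$, and let $s_i=\sum_{e\in E_i}z_e=\Delta(a')$. Fix $e_0\in E_i$ and put $\eta=1/(12k_0)$. Let $U_i$ be the event that:

- $0<s_i<\eta$;
- $|z_e|\le\eta$ for all $e\in E_i\setminus\{e_0\}$;
- all entries of $Y_i$ other than the $\theta_{e,a'_e}$ lie in $[0,\frac14]$.

On $U_i$ we have $\sum_e|z_e|\le2k_0\eta=\frac16$. Each difference in the definition of $\gamma_i$ is a sum over $e\in E_i$, whose $e$-th term either equals $z_e$ or is at least $\frac14$. The difference is therefore $s_i$ or at least $\frac14-\frac16\ge\eta$. So $\gamma_i=s_i>0$ on $U_i$.

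The change of variables from $(z_e)_e$ to $((z_e)_{e\ne e_0},s_i)$ preserves volume, and the region defining $U_i$ has all entries of $Y_i$ in $[0,1]$. Hence the conditional law of $s_i$, restricted to $U_i$, has a density $h_i\ge p/\eta$ on $(0,\eta)$, where $p=(f_0\eta)^{k_0K^d}$.

**Thinning.** Using auxiliary randomness, retain $i$ with probability $p/(\eta h_i(s_i))$ when $U_i$ occurs. Then agents of $I_0$ are retained independently with probability $p$, and their margins $\gamma_i$ are i.i.d. uniform on $(0,\eta)$. List the retained agents in order of increasing margin $g_1\le\dots\le g_M$.

With probability $1-e^{-\Omega(N)}$, we have $M=\Omega(N)$ and at least $M/3$ margins exceed $\eta/2$. For $B\ge2$, Chernoff's bound gives $\mathbb P(g_k>B\eta k/M\mid M)\le e^{-Bk/8}$. The sum of these probabilities is below $\varepsilon/2$ for large $B$.

Resetting the agents $i_k$ to $1$ one at a time proves the inequality in (5). The equality holds because $g_k=s_{i_k}$ and these agents share no group. ∎

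## B Trade-off proofs

### B.1 Proof of Theorem 5.1

A set $\mathcal Y\subseteq\{0,1\}^n$ *shatters* $J\subseteq[n]$ if its projection on $J$ is all of $\{0,1\}^J$. Pajor's lemma [18] states that $\mathcal Y$ shatters at least $|\mathcal Y|$ sets, counting the empty set. It thus suffices to prove, for $|J|=k\ge1$, that
$$\mathbb P(\mathcal X_s\text{ shatters }J)\le(2\phi s)^k/k!.$$

We may assume that $\mathcal X$ shatters $J$. Condition on the weights outside $J$, and for $y\in\{0,1\}^J$ let
$$W(y)=\max\{\langle\theta_{J^c},x_{J^c}\rangle:x\in\mathcal X,\ x_J=y\}.$$
If $\mathcal X_s$ shatters $J$, the numbers $W(y)+\langle\theta_J,y\rangle$ are all within $s$ of one another. Comparing $y$ with $\mathbf 1-y$ shows that $\theta_J$ lies in the convex set
$$P=\big\{t\in\mathbb R^J:\ |W(y)-W(\mathbf 1-y)+\langle t,2y-\mathbf 1\rangle|\le s\ \ \forall y\big\}.$$
The vector $2y-\mathbf 1$ ranges over all sign vectors, so $\|t-t'\|_1\le2s$ for all $t,t'\in P$. Thus $(P-P)/2$ lies in the $\ell_1$ ball of radius $s$. By the Brunn–Minkowski inequality,
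$$\mathrm{vol}(P)\le\mathrm{vol}\big((P-P)/2\big)\le(2s)^k/k!.$$
The density of $\theta_J$ is at most $\phi^k$, which proves the first inequality. The second follows from $\binom nk\le n^k/k!$ and $\sum_ku^k/(k!)^2\le e^{2\sqrt u}$.

In the equality case, flipping the coordinates $J$ of the optimum loses $\sum_{j\in J}|\theta_j|$. This is at most $s$ with probability exactly $(2\phi s)^k/k!$. ∎

### B.2 Proof of Theorem 5.2 and Theorem 4.2(1)

We work on the event of Lemma A.2 and on an event where the bounds (4) hold with fixed constants. Their failure probabilities can be made arbitrarily small.

**Gaps.** Let $s_r=\alpha^2(r+1)^2/(8\phi\tilde A)$. Apply Theorem 5.1 to $\mathcal A\subseteq\{0,1\}^{\tilde A}$. By Markov's inequality,
$$\mathbb P(\exists r\ge0:\ \Delta_{2^r}\le s_r)\le\sum_{r\ge0}2^{-r}\big(e^{\alpha(r+1)}-1\big),$$
which tends to $0$ as $\alpha\to0$. Outside this event, monotonicity gives $\Delta_m=\Omega(\log^2(m+1)/N)$ for all $m$.

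For the reverse bound, let $k=\lceil\log_2(m+1)\rceil$. If $k\le M$, the $2^k\ge m+1$ actions $a^S$ with $S\subseteq[k]$ have gap at most $\beta k^2/N$. If $k>M\ge N/\beta$, then $\Delta_m\le\Delta_{\max}=O(N)=O(k^2/N)$.

**Upper bounds.** Let $u(\mu)$ be the uniform allocation of total mass $\mu$. It has the mean-field form, costs at most $\mu\Delta_{\max}$, and satisfies
$$V_{u(\mu)}(a)\le K^d|a\setminus a^\star|/\mu.$$
We have $|a\setminus a^\star|\le\rho$. We also have $|a\setminus a^\star|\le\Delta(a)^2H^{(2)}_\theta$, since $\delta_j\le\Delta(a)$ for $j\in a$.

Two allocations are therefore feasible for (1). The first is the allocation of Lemma 4.1 plus $u(K^d\rho/\Delta_m^2)$. The second is $u(K^dH_\theta^{(2)}+K^d\rho/\Delta_m^2)$. By (4),
$$C_\theta(m)=O\big(N\log N+N^2/\Delta_m^2\big),\qquad C_\theta^{\rm MF}(m)=O\big(N^3+N^2/\Delta_m^2\big).$$

**Lower bounds.** Let $v$ be feasible for (1), and let $x_k=\sum_{a:\,a_{i_k}\ne1}v_a$. For each $k\in S$, the set $a^S\setminus a^\star$ contains a group action in which $i_k$ plays $2$. These group actions are distinct, and the $k$-th has $\tilde v_j\le x_k$. Together with (5), this gives
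$$\mathrm{cost}(v)\ge\sum_kg_kx_k,\qquad\sum_{k\in S}\frac1{x_k}\le V_v(a^S).$$
Taking $S=\{k\}$ gives $x_k\ge g_k^{-2}$, so $\mathrm{cost}(v)\ge\sum_k1/g_k=\Omega(N\log N)$.

Now take $S=\{k:g_k>1/\beta\}$, which has size $\Omega(N)$. The constraint $V_v(a^S)\le\Delta_m^2$ and the Cauchy–Schwarz inequality give
$$\mathrm{cost}(v)\ge\frac1\beta\sum_{k\in S}x_k\ge\frac{|S|^2}{\beta\Delta_m^2}=\Omega\big(N^2/\Delta_m^2\big).$$

Finally, suppose that $v_a=\sum_iw_{i,a_i}$. Let $W_i=\sum_bw_{i,b}$ and $W=\sum_iW_i$, so that the total mass is $\mu=K^{N-1}W$. We have $\mu\ge x_1\ge g_1^{-2}\ge N^2/\beta^2$. Counting only the terms with $i\ne i_k$,
$$x_k\ge(K-1)K^{N-2}(W-W_{i_k})\ge\frac\mu2\Big(1-\frac{W_{i_k}}W\Big).$$
Summing over $k\in S$ gives $\mathrm{cost}(v)\ge\mu(|S|-1)/(2\beta)=\Omega(N^3)$.

Substituting the order of $\Delta_m$ proves Theorem 5.2. The case $m=K^N-1$, with Lemma 4.1 and (4), proves Theorem 4.2(1). ∎

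## C Proof of Theorem 4.2(2)

We cut the graph into blocks and show that most group gaps are determined within their block. The exploration costs of the blocks then add up.

### C.1 Blocks and shielding

Join two groups when they share an agent. This graph has degree at most $dD$. It has treewidth less than $D(D+1)$, as is seen by replacing each agent by its groups in a tree decomposition.

By [19, Thm. 1], the vertices of a graph with treewidth $t\ge1$ and maximum degree $r\ge1$ can be partitioned into bags of size $O(tr)$ whose quotient graph is a forest. We obtain a forest $F$ with bags $B_x$ of groups. Let the constant $q\ge2$ bound both the bag sizes and the degrees of $F$. The groups containing any one agent lie in one bag or in two adjacent bags.

Fix a large integer $L$. Root each tree, and repeatedly cut off a minimal rooted subtree with at least $L$ nodes. This cuts at most $\rho/L$ edges and leaves components, called *blocks*, with at most $qL$ nodes. A block has at most $n_L=q^2LK^d$ group actions. Call the endpoints of cut edges *portals*. Let $Z$ be the set of agents that appear in two blocks. They appear only in the bags of portals.

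Call a node $x$ *frozen* if:

- in each group of $B_x$, the all-ones action has mean in $[\frac34,1]$ and the others have means in $[0,\frac14]$;
- all means in the neighbouring bags lie in $[0,\frac1{4q^2}]$.

This has probability at least some constant $p>0$. Resetting all agents of a frozen node to $1$ never lowers the reward. Indeed, if anything changes, $B_x$ gains at least $\frac12$ and the neighbouring bags lose at most $\frac14$.

Call a node $y$ *shielded* if the path from $y$ to each portal of its block contains a frozen non-portal node at distance at least $2$ from $y$. Its group actions are then also called shielded. This event depends only on the means in the block of $y$, and not on those in $B_y$.

**Lemma C.1.** *The expected number of unshielded group actions is at most $\epsilon_LN$, where $\epsilon_L$ does not depend on $N$ and tends to $0$ as $L\to\infty$.*

*Proof.* If $y$ is unshielded, let $z$ be a nearest portal for which the condition fails. The path from $y$ to $z$ contains no other portal. If this path has length at least $3r$, its nodes at distances $2,5,\dots,3r-1$ from $y$ are all unfrozen. They have disjoint closed neighbourhoods, so this has probability at most $(1-p)^r$.

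There are at most $2q\rho$ pairs $(y,z)$ with $z$ a portal in the block of $y$. At most $2\rho q^{3r}/L$ of them are at distance less than $3r$. The expected number of unshielded nodes is thus at most
$$2\rho\big(q^{3r}/L+q(1-p)^r\big).$$
Take $r=\lfloor\log L/(6\log q)\rfloor$, and note that a node has at most $qK^d$ group actions. ∎

### C.2 Additivity over blocks

**Lemma C.2.** *If $j$ is shielded, then $\delta_j$ is determined by the means in its block. Moreover, with $\max\emptyset=0$,*
$$\Delta(a)\ge\sum_{\text{blocks }Q}\max\{\delta_j:\ j\in a,\ j\text{ shielded in }Q\}\qquad\forall a\in\mathcal A. \tag{6}$$

*Proof.* Let $\theta_Q(a)$ be the total mean of the groups in $Q$, and let $\Phi_Q(c)=\max\{\theta_Q(a):a_Z=c\}$. For a group action $j$ of a shielded node $y\in Q$, define $\Phi^j_Q(c)$ by adding the constraint $j\in a$.

We claim that $\Phi_Q(c)-\Phi_Q^j(c)$ does not depend on $c$. Consider the frozen non-portal nodes of $Q$ at distance at least $2$ from $y$. Their agents are neither in $Z$ nor in a group of $B_y$, so they can be set to $1$ in both maxima.

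Delete these nodes. The component of $y$ contains no portal, and any agent that it shares with the rest of $F$ has been set to $1$. Each maximum therefore splits into a term for this component, which does not involve $c$, and a term for the rest of $Q$, which is the same in both. This proves the claim. Call the difference $\delta'_j$.

Blocks share only agents in $Z$, so they can be reoptimized simultaneously given $a_Z$. Hence
$$\Delta(a)\ge\sum_Q\big(\Phi_Q(a_Z)-\theta_Q(a)\big).$$
Each term is nonnegative, and is at least $\delta'_j$ for every shielded $j\in a$ in $Q$. In particular $\delta_j\ge\delta'_j$. Conversely, replacing $a^\star$ within $Q$ by a maximizer for $\Phi_Q^j(a^\star_Z)$ gives an action that contains $j$ and has gap $\delta'_j$. So $\delta_j=\delta'_j$, and both statements follow. ∎

Let $g_Q$ be the least positive gap of a shielded group action in $Q$, and let $G_Q$ be the set of shielded group actions in $Q$ attaining it. If there is none, set $G_Q=\emptyset$ and omit $Q$ from the sums below.

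Distinct actions have distinct gaps, so $G_Q\subseteq a\setminus a^\star$ for a single action $a$ with gap $g_Q$. If $v$ is feasible, the constraint for $a$ gives some $j_Q\in G_Q$ with $\tilde v_{j_Q}\ge|G_Q|/g_Q^2$. By (6),
$$\mathrm{cost}(v)\ge\sum_Qg_Q\tilde v_{j_Q}\ge\sum_Q\sum_{j\in G_Q}\frac1{\delta_j}. \tag{7}$$

### C.3 Law of large numbers

Let $x_N=1/(N\log N)$. Let $h(x)=1/x$ for $x\ge x_N$, and $h(x)=0$ otherwise. Define
$$\underline H=\sum_Q\sum_{j\in G_Q}h(\delta_j),\qquad\overline H=\sum_jh(\delta_j).$$
By (7) and Lemma 4.1, $\underline H\le C^\star_\theta\le H_\theta$. By (3), $H_\theta=\overline H$ with probability $1-O(1/\log N)$.

**The two sums are close.** A group action $j$ contributing to $\overline H-\underline H\ge0$ is either unshielded, or satisfies $0<\delta_{j'}<\delta_j$ for some $j'$ in its block. Whether $j$ is shielded does not depend on $\theta_j$. So (3), Lemma C.1 and Lemma A.1 give
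$$\mathbb E[\overline H-\underline H]\le\epsilon_LN\big(1+\phi\log(1/x_N)\big)+2\phi n_L\tilde A. \tag{8}$$

**Concentration.** By Lemma C.2, the contributions of the blocks to $\underline H$ are independent. By (3), for fixed $L$,
$$\mathrm{Var}(\underline H)\le n_L\sum_j\mathbb Eh(\delta_j)^2\le n_L\tilde A\phi/x_N=o(N^2\log^2N). \tag{9}$$

**The mean.** Let $j=(e,b)$, and condition on the means outside group $e$. Then $\tau_j$ is the maximum of shifted copies of the means $\theta_{e,b'}$, $b'\ne b$. Its density is therefore at most $K^d\phi$, and
$$|\mathbb Ef(\tau_j-x)-\mathbb Ef(\tau_j)|\le K^d\phi\,\|f(\cdot-x)-f\|_{L^1}.$$
The right side tends to $0$ as $x\to0$, by continuity of translations in $L^1$. Since $\kappa_N\le\phi\tilde A$,
$$\mathbb E\overline H=\int_{x_N}^1\sum_j\mathbb Ef(\tau_j-x)\,\frac{dx}x+O(N)=\kappa_N\log N+o(N\log N). \tag{10}$$

Apply Markov's inequality to (8) and Chebyshev's inequality to (9). Let $N\to\infty$ and then $L\to\infty$. With (10), this shows that both $C^\star_\theta$ and $H_\theta$ equal $\kappa_N\log N+o_P(N\log N)$. Theorem 4.2(1) then forces $\kappa_N=\Theta(N)$. ∎

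### C.4 Computation for Example 1

Take an interior group $e=\{i,i+1\}$. Let $\ell(b)$ be the best total mean of the groups to its left, given $a_i=b$. By max-stability, $\ell(1)$ and $\ell(2)$ are independent standard Gumbel variables plus a common random shift. So $\pi_b=e^{\ell(b)}/(e^{\ell(1)}+e^{\ell(2)})$ is uniform on $[0,1]$. Define $\pi'_c$ in the same way from the right; it is independent of $\pi$.

Let $j=(e,(b,c))$ and $p_j=\pi_b\pi'_c$. Given the other groups, $\tau_j$ is Gumbel with location $\log((1-p_j)/p_j)$. The conditional mean of $f(\tau_j)$ is the logistic density at that point, namely $p_j(1-p_j)$. The group therefore contributes
$$1-\big(\mathbb E[\pi_1^2+\pi_2^2]\big)^2=1-(2/3)^2=5/9$$
to $\kappa_N$. ∎

## D Proof of Proposition 5.3

**Part 1.** With probability $1-e^{-\Omega(N)}$, some agent $i$ has the following property. In both of its groups, $(1,1)$ has mean in $[\frac34,1]$ and the other means lie in $[0,\frac14]$. In the next group on each side, all means lie in $[0,\frac14]$.

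Split $i$ into two agents, turning the ring into a line with the same groups and means. The best action of the line plays $1$ at both ends, so it is $a^\star$. A feasible $\tilde v$ for $C^{\rm L}_\theta$ lies in the local cone of the line. It therefore comes from an allocation on the line, whose cost equals the objective at $\tilde v$.

The proof of (6) applies to actions of the line if we omit the blocks containing $i$, of which there are at most two. The constraints used in (7) involve only $\tilde v$. Hence
$$\underline H-2n_L/\Delta_1\le C^{\rm L}_\theta\le C^\star_\theta.$$
Since $1/\Delta_1=O_P(N)$, App. C.3 gives the result.

**Part 2.** We use the standard frustrated-cycle point of the local polytope [17]. Take a cycle of groups $e_1,\dots,e_\ell$, and let $\eta=1/(4\ell D)$. Call the group actions $(1,1),(2,2)$ *high* in $e_1,\dots,e_{\ell-1}$, and call $(1,2),(2,1)$ high in $e_\ell$.

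Consider the event that the high means lie in $[1-\eta,1]$ and that all other means of groups meeting the cycle lie in $[0,\eta]$. Its probability is bounded below. Because degrees are bounded, a growing number of cycles give independent events, so one of them occurs with probability tending to $1$.

No action contains $\ell$ high group actions. The groups meeting the cycle thus contribute at most $\ell-1+\ell D\eta=\ell-\frac34$ to $\theta(a^\star)$.

Define a point $u$ of the local cone as follows. Agents on the cycle are uniform on $\{1,2\}$, and the others follow $a^\star$. Groups on the cycle are uniform on their high actions, and the other groups have product marginals. Under $u$, the groups meeting the cycle contribute at least $\ell(1-\eta)\ge\ell-\frac14$. The objective at $u$ is thus at most $-\frac12$. Adding any positive multiple of $u$ to a feasible point preserves feasibility, so $C^{\rm L}_\theta=-\infty$.

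**Part 3.** Choose $\Omega(N)$ groups whose closed neighbourhoods, in the graph joining groups that share an agent, are disjoint. Call such a group *good* if $(1,1)$ has mean in $[\frac34,1]$, its other means lie in $[0,\frac14]$, and all means of adjacent groups lie in $[0,\frac1{8D}]$. With probability tending to $1$, there are $\Omega(N)$ good groups. Resetting them one at a time shows that
$$\Delta(a)\ge\tfrac14\,\#\{e\text{ good}:a_e\ne(1,1)\}.$$

Write a feasible product allocation as $v_a=\mu\prod_i\pi_i(a_i)$, where the $\pi_i$ are probability vectors. For a good group $\{i,i'\}$, switching both agents of $a^\star$ to $2$ gives a gap of at most $2$. Hence $\mu\,\pi_i(2)\pi_{i'}(2)\ge\frac14$, and so
$$\mu\max\{\pi_i(2),\pi_{i'}(2)\}\ge\sqrt\mu/2.$$
Thus $\mathrm{cost}(v)=\Omega(N\sqrt\mu)$. The constraint for the second-best action gives $\sqrt\mu\ge1/\Delta_1$, which is $\Omega_P(N)$ by Theorem 5.2. ∎
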